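# How Far Ahead Must LORD Plan? Online FDR Control Under Approximately Local Gaussian Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** LORD and SAFFRON are known to control the false discovery rate (FDR) under positive, local dependence, where each threshold is planned from information independent of the p-value being tested. Autocorrelated statistics meet this requirement only approximately. We ask, for one-sided Gaussian tests, whether that is enough. Under AR(1) noise with any coefficient $\rho\in(0,1)$ and any fixed planning lag $L$, we show that LORD has worst-case FDR equal to one for geometric, polynomial and default spending sequences. For the last two, the worst-case FDR over $n$ tests tends to one if $\rho^L\sqrt{\log n}\to\infty$, and is at most $\alpha+o(1)$ if $\rho^L\sqrt{\log n}\to0$. The wider class of rules that obey LORD's budget and have monotone rejection counts needs twice this lag. Its worst-case FDR tends to $\min\{1,\alpha e^c\}$ when $\rho^L\log n\to c>0$. Finally, given nonnegative correlations and a known bound on the dependence beyond the lag, we restore finite-sample FDR control for LORD and SAFFRON by subtracting an explicit margin from each statistic.

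## 1 INTRODUCTION

An online testing procedure must decide on each hypothesis before it sees the next one. Beginning with the alpha-investing method of Foster and Stine (2008), many such procedures have maintained their power by rewarding each discovery with more generous thresholds for later tests. Two widely used examples are LORD (Javanmard and Montanari, 2018; Ramdas et al., 2017) and SAFFRON (Ramdas et al., 2018).

These rewards make dependence hazardous, since the noise that produced a discovery may still be present when the reward is spent. Zrnic et al. (2021) address this by planning ahead. If each p-value is independent of those beyond a known lag, and thresholds use only those older p-values, then a modified FDR is controlled. Fisher (2022) shows that the FDR itself is controlled if, in addition, the dependence is positive and the number of rejections is monotone in the p-values.

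Many time series have no lag beyond which they are independent. Rebjock et al. (2021) apply lagged LORD to time series by assuming that one exists. Fisher (2022) suggests informally that autoregressive statistics are approximately locally dependent. This raises the question studied here. *Does approximately local dependence give approximate FDR control, and how far ahead must one plan to get it?*

To our knowledge, existing results do not answer this question. Robertson et al. (2023) observe that inflating null probabilities by a uniform factor inflates the FDR bound by the same factor. However, no such factor exists for the conditional distributions of a Gaussian autoregression. LOND is valid under positive dependence (Zrnic et al., 2021), and its reshaped and e-value versions are valid under arbitrary dependence (see Xu et al., 2026), but these guarantees do not cover LORD. Offline, the Benjamini–Hochberg (BH) procedure is valid for one-sided Gaussian tests with nonnegative correlations (Benjamini and Yekutieli, 2001). Lei (2026) and Shang and Guo (2026) study BH under other forms of Gaussian dependence.

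Our primary contribution is to determine the lag that LORD needs under Gaussian AR(1) noise with coefficient $\rho\in(0,1)$. No fixed lag suffices for the usual spending sequences, however small $\rho^L$ is. For polynomial and default spending sequences, the critical lag for $n$ tests is
$$
L_n^*=\frac{\log\log n}{2\log(1/\rho)}.
$$
The worst-case FDR tends to one if $L-L_n^*\to-\infty$, and is at most $\alpha+o(1)$ if $L-L_n^*\to+\infty$. The failure occurs in the standard model of rare and weak signals.

As a second contribution, we find the exact limiting worst case over all rules that satisfy LORD's budget and Fisher's monotonicity condition. For this class the transition occurs at $2L_n^*$.

Finally, we give a correction that restores FDR control for LORD and SAFFRON at every stage. It applies to a general class of nonnegatively correlated Gaussian sequences, and needs only a bound on the dependence left beyond the lag.

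Section 2 introduces notation and our form of approximate locality. Section 3 gives the results on planning lags, Section 4 gives the correction, and Section 5 evaluates the bounds numerically. Proofs are in the supplementary materials that follow the references.

## 2 NOTATION & PRELIMINARIES

We observe $Z_t=\mu_t+\xi_t$ for $t=1,2,\dots$, where $\xi$ is a centered Gaussian sequence with unit variances. The hypothesis $H_t$ states that $\mu_t\le0$. Its p-value is $P_t=\bar\Phi(Z_t)\in(0,1)$, where $\bar\Phi$ is the standard normal survival function. We write $z(u)=\bar\Phi^{-1}(u)$, and fix a level $\alpha\in(0,1/2]$.

A rule rejects $H_t$ when $P_t\le\alpha_t$. Let $R_t$ and $V_t$ count the rejections and the false rejections up to stage $t$. Then
$$
\mathrm{FDP}(t)=\frac{V_t}{1\vee R_t},\qquad \mathrm{FDR}(t)=\mathbb E[\mathrm{FDP}(t)].
$$
A rule is *planned with lags* $L_t\ge1$ if its parameters for stage $t$ are functions of $\{P_i:i\le t-L_t\}$. If all $L_t$ equal $L$, we say that it has lag $L$. Lag one is the ordinary online setting.

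### 2.1 LORD & SAFFRON with Planning Lags

Both methods keep an estimate of the FDP below $\alpha$. The respective estimates are
$$
\widehat{\mathrm{FDP}}_0(t)=\frac{\sum_{i\le t}\alpha_i}{1\vee R_t},\qquad
\widehat{\mathrm{FDP}}_\lambda(t)=\frac{\sum_{i\le t}\alpha_i\mathbf 1(P_i>\lambda_i)/(1-\lambda_i)}{1\vee R_t},
$$
where $\lambda_i\in[0,1)$ is planned together with $\alpha_i$. The first estimate is the special case $\lambda_i=0$ of the second. We use the following condition from Fisher (2022).

**Condition 1.** (Relaxed Monotonicity) For each $t$, the count $R_t$ is a coordinatewise nonincreasing function of $(P_1,\dots,P_t)$.

A *spending sequence* is a positive, nonincreasing sequence $\gamma_1,\gamma_2,\dots$ with sum one. We set $\gamma_k=0$ for $k\le0$. Given an initial wealth $w_0\in(0,\alpha]$, and writing $\tau_j$ for the stage of the $j$th rejection, *LORD with lag $L$* uses
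$$
\alpha_t=w_0\gamma_t+(\alpha-w_0)\gamma_{t-L+1-\tau_1}+\alpha\sum_{j\ge2}\gamma_{t-L+1-\tau_j}.\tag{1}
$$
Thus a reward earned at stage $\tau$ is first spent at stage $\tau+L$. This rule satisfies $\alpha_t\le\alpha$ and $\widehat{\mathrm{FDP}}_0(t)\le\alpha$. It also satisfies Condition 1, since an added rejection never lowers a threshold.

The usual spending sequences are:

- the *geometric* sequences highlighted by Fisher (2022);
- the *polynomial* sequences $\gamma_k\propto k^{-b}$, with $b>1$;
- the *default* $\gamma_k\propto\log(k\vee2)/(ke^{\sqrt{\log k}})$ of Javanmard and Montanari (2018).

### 2.2 Approximately Local Dependence

We require each noise term to be close to a variable that has exactly positive, local dependence.

**Condition 2.** (Positive, Approximately Local Dependence) There are constants $r_t\in[0,1)$ with the following property. For all $t\le n$ there is a standard normal $W_t$, jointly Gaussian with $(\xi_1,\dots,\xi_n)$, such that

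1. $\mathrm{Cov}(W_t,\xi_j)=0$ for $j\le t-L_t$;
2. $\mathrm{Cov}(W_t,\xi_j)\ge0$ for all $j\le n$; and
3. $\mathrm{Cov}(W_t,\xi_t)\ge\sqrt{1-r_t^2}$.

We call $r_t$ the *leakage*. Zero leakage means that the correlations are nonnegative and vanish beyond the lag.

**Remark 1.** (Sufficient Conditions) Condition 2 holds in each of the following cases.

1. $\xi_t=\sum_{k\ge0}a_ke_{t-k}$, where the $e_i$ are independent standard normals, $a_0>0$ and all $a_k\ge0$. Here $r_t^2=\sum_{k\ge L_t}a_k^2$.
2. The covariance matrices $\Sigma$ of $(\xi_1,\dots,\xi_n)$ have nonnegative entries and eigenvalues at least $\nu>0$. Here $r_t^2=\kappa_t/(1+\kappa_t)$, where $\kappa_t=\nu^{-1}\sum_{j\le t-L_t}\Sigma_{jt}^2$.

By *AR(1) noise* we mean $\mathrm{Cov}(\xi_i,\xi_j)=\rho^{|i-j|}$ for a fixed $\rho\in(0,1)$. This is the first case with $a_k=\rho^k\sqrt{1-\rho^2}$, so its leakage is $r_t=\rho^{L_t}$.

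### 2.3 Existing FDR Bounds, Under Exact Conditional Validity

Let $\mathcal F_{t-1}$ denote the information used to plan stage $t$.

**Theorem 1.** (Fisher, 2022, Theorem 3) *Assume Condition 1, and assume the following for each null $t$.*

1. *(Conditional superuniformity) $\mathbb P(P_t\le u\mid\mathcal F_{t-1})\le u$ for all $u\in[0,1]$.*
2. *(Conditional positive dependence) For $n\ge t$ and increasing sets $D$, the probability $\mathbb P((P_1,\dots,P_n)\in D\mid P_t=u,\mathcal F_{t-1})$ is nondecreasing in $u$.*

*If $\widehat{\mathrm{FDP}}_0$, or $\widehat{\mathrm{FDP}}_\lambda$, is at most $\alpha$ at all stages, then so is the FDR.*

Take $\mathcal F_{t-1}=\{P_i:i\le t-L\}$. AR(1) noise satisfies the second assumption exactly, because its conditional covariances are nonnegative. Only the first assumption fails: the conditional mean of $\xi_t$ is $\rho^L\xi_{t-L}$ rather than zero.

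## 3 THE PLANNING LAG NEEDED FOR FDR CONTROL

### 3.1 Main Result

We first show that this small conditional mean can remove FDR control altogether.

**Theorem 2.** (No fixed lag suffices) *Consider AR(1) noise and LORD with any fixed lag $L$. Suppose that $\sup_k\gamma_k/\gamma_{k+1}<\infty$. For every $\epsilon>0$ there is a sequence of means, finitely many positive and the rest zero, for which*
$$
\liminf_{n\to\infty}\mathrm{FDR}(n)\ge1-\epsilon.
$$

All three types of spending sequence in Section 2.1 meet this assumption. The null p-values here are exactly uniform and all correlations are positive, so BH and LOND both control the FDR on the same data.

We next let the lag grow with the number of tests, keeping $\alpha$, $w_0$ and $\gamma$ fixed.

**Theorem 3.** (The critical lag for LORD) *Consider LORD with lag $L=L_n$ over $n\ge2$ tests.*

1. *(Control) Assume Condition 2 with $r_t\le r<1$ for $t\le n$. Let*
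$$
h=r\sqrt{\frac{2\log n}{1-r^2}},\qquad \Psi(w)=\sum_{k\ge1}\bar\Phi\big(z(w\gamma_k)-h\big).
$$
*Then, for all means,*
$$
\mathrm{FDR}(n)\le\Psi(w_0)+\Psi(\alpha-w_0)+(4\pi\log n)^{-1/2}.\tag{2}
$$
*If $\sum_k\gamma_ke^{h_0\sqrt{\log(1/\gamma_k)}}<\infty$ for some $h_0>0$, and $r\sqrt{\log n}\to0$, then the right-hand side tends to $\alpha$.*

2. *(Failure) Assume AR(1) noise, and that $\gamma_k=k^{-b+o(1)}$ for some $b\ge1$. Draw the means independently of each other and of the noise. Let each equal $\sqrt{2\theta\log n}$ with probability $n^{-\beta}$ and zero otherwise, where*
$$
\theta/b<\beta<1-(\sqrt b-\sqrt\theta)^2.\tag{3}
$$
*If $\rho^L\sqrt{\log n}\to\infty$, then $\mathrm{FDP}(n)\to1$ in probability.*

The range (3) is nonempty when $\theta$ is slightly below $b$. Since the FDR averaged over random means tends to one, so does its supremum over fixed means. Polynomial and default sequences satisfy the assumptions of both parts, and $\rho^L\sqrt{\log n}=\rho^{L-L_n^*}$. For these sequences, Theorem 3 therefore locates the transition to within a bounded number of stages.

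For the default sequence $b=1$, and (3) reads $(1-\sqrt{1-\beta})^2<\theta<\beta$. In the rare and weak model of Donoho and Jin (2004), this is the whole region between the boundary where the largest statistic first detects a signal and the boundary where most signals can be recovered.

The intuition is as follows. A weak signal is discovered only when its noise is large, of order $\sqrt{\log n}$. LORD begins to spend the reward $L$ stages later, using critical values of constant order. At that point the noise still has conditional mean of order $\rho^L\sqrt{\log n}$. If this mean is large, each true discovery is followed by a long run of false ones. If it is small, then even the largest noise terms barely shift the later tests, which gives (2).

This also explains the contrast with offline testing. For light-tailed, weakly dependent noise, exceedances of a common high threshold do not cluster (Clarke and Hall, 2009). LORD creates clusters by following a very high critical value with much lower ones.

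### 3.2 General Monotone Rules

Theorem 1 covers many rules besides Eq (1). Let $\mathcal M_L$ be the class of all rules with lag $L$ that satisfy Condition 1 and keep $\widehat{\mathrm{FDP}}_0(t)\le\alpha$ at all stages.

**Theorem 4.** (The worst case over $\mathcal M_L$)

1. *Assume Condition 2 with $r_t\le r$ for $t\le n$, where $0<r\le1/2$. For every rule in $\mathcal M_L$ and all means,*
$$
\mathrm{FDR}(n)\le\alpha\left(\frac{n}{\alpha\sqrt r}\right)^{r}.\tag{4}
$$
2. *Assume AR(1) noise, and that $\rho^{L_n}\log n\to c\in(0,\infty]$. Then the supremum of $\mathrm{FDR}(n)$ over rules in $\mathcal M_{L_n}$ and over means tends to $\min\{1,\alpha e^c\}$.*

A guarantee for the whole class thus needs about twice the lag that LORD needs. Rules in $\mathcal M_L$ can react to a large statistic without rejecting it. They can therefore divide one reward among many tiny thresholds, each placed just after a noise peak. A mean shift of order $\rho^L\sqrt{\log n}$ then acts on a critical value of order $\sqrt{\log n}$, and their product determines the inflation. The requirement $r\log n\to0$ resembles the condition of Berman (1964) for extremes of Gaussian sequences.

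## 4 A CONVENIENT CORRECTION FOR LORD & SAFFRON

The bounds above exceed $\alpha$ and depend on the horizon. Both drawbacks can be removed by adjusting the p-values. Choose $\delta\in(0,\alpha)$ and constants $\delta_t\in(0,\delta]$, and define
$$
P_t'=\bar\Phi(Z_t-\eta_t),\qquad \eta_t=r_t\,z(\delta_t).\tag{5}
$$
We call $\eta_t$ the *margin*.

**Theorem 5.** (FDR control with margins)

1. *Assume Condition 2. Apply to the p-values (5) any rule that is planned with lags $L_t$, satisfies Condition 1, and has $\alpha_t,\lambda_t\le1/2$. Suppose that it keeps $\widehat{\mathrm{FDP}}_0$, or $\widehat{\mathrm{FDP}}_\lambda$, at most $\alpha-\delta$ at all stages. Then $\mathrm{FDR}(n)\le\alpha$ for every $n$ with $\sum_{t\le n}\delta_t\le\delta$.*
2. *In the setting of Theorem 3(2), deterministic nonnegative margins with $\max_{t\le n}\eta_t=o(\rho^L\sqrt{\log n})$ still give $\mathrm{FDP}(n)\to1$ in probability.*

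The choice $\delta_t=\delta/\{t(t+1)\}$ gives control at every stage, with $\eta_t=O(r_t\sqrt{\log t})$. By the second part, this order cannot in general be reduced when it diverges.

With slowly growing lags, the margins change the thresholds very little. On the scale of the original p-values, the threshold at stage $t$ is
$$
\bar\Phi\big(z(\alpha_t)+\eta_t\big)\ge\alpha_t\exp\{-\eta_t(z(\alpha_t)+\eta_t+1)\}.\tag{6}
$$
If $r_t=O(\log^{-2}t)$ and $\alpha_t\ge t^{-C}$ for a constant $C$, this is $\alpha_t\{1-O(1/\log t)\}$. For AR(1) noise, lags of order $\log\log t$ achieve this leakage. In the second case of Remark 1, with correlations $O(|i-j|^{-d})$ and $d>1/2$, lags of order $(\log t)^{4/(2d-1)}$ achieve it.

If the noise is AR(1) with a known coefficient and the means are nonnegative, one could instead test the independent innovations $Z_t-\rho Z_{t-1}$. Theorem 5 is intended for the case where only an upper bound on the leakage is known.

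## 5 NUMERICAL ILLUSTRATION

The table evaluates our formulas for AR(1) noise with $\rho=1/2$, $n=10^6$ and $\alpha=0.05$. The margins use $\delta=0.005$ and $\delta_t=\delta/n$. The entries are computed from (4) and (5), and are not simulated.

| Lag $L$ | 4 | 6 | 8 | 10 | 12 |
|---|---|---|---|---|---|
| FDR bound (4), without margins | 0.156 | 0.0672 | 0.0540 | 0.0510 | 0.0503 |
| Margin (5) | 0.36 | 0.090 | 0.022 | 0.0056 | 0.0014 |

Although no fixed lag works for all horizons, a lag of ten keeps every rule in $\mathcal M_L$ within about two percent of its nominal level over a million tests.

## 6 CONCLUSION

For one-sided Gaussian tests, small leakage alone does not protect LORD. Under AR(1) noise, it must be small relative to $1/\sqrt{\log n}$ for polynomial and default spending, and relative to $1/\log n$ for the full monotone class. Explicit margins restore exact control for LORD and SAFFRON.

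Our negative results have limits. They concern LORD's budget, and we have not proved counterparts for SAFFRON. They rely on runs of false discoveries whose length grows very slowly, so the limiting FDP of one is not a prediction for moderate $n$. For geometric spending, Theorem 2 uses large and widely spaced effects. There Theorem 3(1) gives a sufficient lag, but we have not determined the critical one.

## SUPPLEMENTARY MATERIALS

Let $\phi$ be the standard normal density. We use the following standard facts.

- We have $z(u)\le\sqrt{2\log(1/u)}$, and the ratio of the two sides tends to one as $u\to0$.
- The hazard $\phi(x)/\bar\Phi(x)$ increases to infinity, and is at most $x+1$ for $x\ge0$.

Integrating the hazard gives (6). It also shows that $z(Cu)-z(u)\to0$ as $u\to0$, for each $C>0$.

### A Preliminary Results

**Proof of Remark 1.** In the first case, let $W_t$ be $\sum_{k<L_t}a_ke_{t-k}$ scaled to unit variance. The three requirements follow directly.

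In the second case, split the $t$th column of $\Sigma$ as $v=v'+v''$, where $v''$ keeps the entries $j\le t-L_t$ and $v'$ keeps the others. Put $W=v'^\top\Sigma^{-1}\xi$. Then $\mathrm{Cov}(W,\xi_j)=v'_j$. This is nonnegative, is zero for $j\le t-L_t$, and is one for $j=t$. Since $\Sigma^{-1}v$ is the $t$th unit vector and $v''_t=0$,
$$
\mathrm{Var}(W)=1+v''^\top\Sigma^{-1}v''\le1+\kappa_t.
$$
Scaling $W$ to unit variance gives $W_t$. ∎

For the upper bounds, fix $n$ and write $g=1/(1\vee R_n)$. Under Condition 2, let $\mathcal G_t$ be generated by the residuals $\xi_j-\mathrm{Cov}(W_t,\xi_j)W_t$ for $j\le n$. Then $W_t$ is independent of $\mathcal G_t$. The residual equals $\xi_j$ for $j\le t-L_t$, so $\alpha_t$ and $\lambda_t$ are $\mathcal G_t$-measurable. We can write
$$
\xi_t=\sigma_tW_t+\tilde r_tX_t,\qquad \sigma_t=\sqrt{1-\tilde r_t^2},\qquad 0\le\tilde r_t\le r_t,
$$
where $X_t$ is standard normal and $\mathcal G_t$-measurable. (If $\tilde r_t=0$, adjoin an independent $X_t$ to $\mathcal G_t$.) The next lemma applies the covariance argument of Fisher (2022) to $W_t$.

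**Lemma 1.** *Under Conditions 1 & 2, for any $\mathcal G_t$-measurable $y\in[-\infty,\infty]$,*
$$
\mathbb E[g\,\mathbf 1(\xi_t\ge y)\mid\mathcal G_t]\le\bar\Phi\!\left(\frac{y-\tilde r_tX_t}{\sigma_t}\right)\mathbb E[g\mid\mathcal G_t].
$$

*Proof.* Given $\mathcal G_t$, every $Z_j$ is nondecreasing in $W_t$. By Condition 1, $g$ is nonincreasing in $W_t$, while the indicator is nondecreasing. Their conditional covariance is therefore nonpositive. ∎

The lower bounds use two standard concentration facts. The first is of the type used by Katsevich and Ramdas (2020).

**Lemma 2.**

1. *Let $B_k$ be indicators adapted to a filtration $(\mathcal A_k)$, and let $p_k=\mathbb E[B_k\mid\mathcal A_{k-1}]$. For $x>0$, with probability at least $1-e^{-x}$, we have $\sum_{k\le K}B_k\le2\sum_{k\le K}p_k+x$ for all $K$.*
2. *Let $B_1,\dots,B_K$ be indicators that depend on successive, disjoint intervals of AR(1) noise. Then $\mathrm{Var}(\sum_k B_k)\le\frac{1+\rho}{1-\rho}\sum_k\mathbb EB_k$.*

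*Proof.* For the first part, apply Ville's inequality to the nonnegative supermartingale $\exp\{\sum_{k\le K}(B_k-(e-1)p_k)\}$.

For the second, Gebelein's (1941) inequality states that square-integrable functions of two jointly normal variables with correlation $s$ have correlation at most $|s|$ in absolute value. Together with the Markov property, it gives
$$
|\mathrm{Cov}(B_j,B_k)|\le\rho^{|j-k|}\sqrt{\mathbb EB_j\,\mathbb EB_k}\le\rho^{|j-k|}(\mathbb EB_j+\mathbb EB_k)/2.
$$
Now sum over $j$ and $k$. ∎

Given $y>0$, call a true rejection at stage $t$ *lucky* if $\xi_t\ge y$. Let $K_n$ count the lucky rejections up to stage $n$.

**Lemma 3.** *Consider AR(1) noise and nonnegative means, possibly constant, that are independent of each other and of the noise. Run LORD with lag $L$ on the statistics $Z_t-\eta_t$, for constants $0\le\eta_t\le\eta$. Fix $M\in\mathbb N$, and suppose that*
$$
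\Delta=\rho^{L+M}y-z(\alpha\gamma_M)-\eta\ge0.
$$
*Suppose also that, whenever $\mathbb P(\mu_t>0)>0$, the next $L+M-1$ means are all zero with probability at least $1-\epsilon'$. Put $f=\epsilon'+M\bar\Phi(\Delta)$. Then for $x>0$, with probability at least $1-e^{-x}$,*
$$
V_n\ge M\{(1-2f)K_n-x-2\}\quad\text{for all }n.
$$

*Proof.* Let $\mathcal H_t$ be generated by $\{(\mu_j,\xi_j):j\le t\}$. The stages $T_1<T_2<\dots$ of the lucky rejections are stopping times. The *window* of $T_k$ consists of the next $L+M-1$ stages. Say that $T_k$ *succeeds* if all means in its window are zero and
$$
\xi_{T_k+L+j}\ge z(\alpha\gamma_M)+\eta,\qquad j=0,\dots,M-1.
$$
Let $B_k$ indicate that $T_k$ is finite and does not succeed.

Given $\mathcal H_{T_k}$, each of these $M$ noise terms is normal, with mean at least $\rho^{L+M}y$ and variance at most one. Hence $\mathbb E[B_k\mid\mathcal H_{T_k}]\le f$.

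The indicator $B_k$ is $\mathcal H_{T_{k+1}}$-measurable. Indeed, either the window ends before $T_{k+1}$, or it contains the non-null stage $T_{k+1}$ and $B_k=1$. By Lemma 2(1), with the stated probability and for all $n$, at least $(1-2f)K_n-x$ of the first $K_n$ lucky rejections succeed.

Successful windows are disjoint, since they contain no non-null stage. Among those with $T_k\le n$, at most one extends past $n$, and at most one has $T_k=\tau_1$. For each of the others, Eq (1) gives $\alpha_{T_k+L+j}\ge\alpha\gamma_{j+1}\ge\alpha\gamma_M$. Its window therefore contains $M$ false rejections. ∎

### B Proof of Theorem 2

Fix $M$. Choose $y$ so large that, with $\eta=\epsilon'=0$ in Lemma 3, we have $\Delta\ge0$ and $f\le1/4$. Given $N$, we choose non-null stages $t_1<\dots<t_N$ and their means in turn, starting from $t_0=0$.

*Construction.* Let *run $j$* be the infinite run of LORD with only the first $j$ non-nulls present and all other means zero. All runs use the same noise. Let $\alpha^{(j)}_t$ be the thresholds of run $j$, and let $A_j$ be the event that it makes finitely many rejections.

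On $A_{j-1}$, the bound on $\gamma_k/\gamma_{k+1}$ gives $w_0\gamma_t\le\alpha_t^{(j-1)}\le C\gamma_t$ for a finite random $C$. Hence $z(\alpha_t^{(j-1)})-z(\gamma_t)\to0$ on this event. We can therefore choose $t_j\ge t_{j-1}+L+M$ with $z(\gamma_{t_j})>y+1$ and
$$
\mathbb P\Big(A_{j-1}\cap\big\{|z(\alpha_{t_j}^{(j-1)})-z(\gamma_{t_j})|>1\big\}\Big)\le N^{-2}.
$$
Set $\mu_{t_j}=z(\gamma_{t_j})-y-1>0$.

*Analysis of run $N$.* Its threshold at $t_j$ is $\alpha_{t_j}^{(j-1)}$, and $A_N\subseteq A_{j-1}$ by Condition 1. So on $A_N$, outside an event of probability at most $1/N$, each $H_{t_j}$ is rejected if $\xi_{t_j}\ge y+2$, and only if $\xi_{t_j}\ge y$. In that case every true rejection is lucky, and
$$
K_\infty\ge\#\{j\le N:\xi_{t_j}\ge y+2\}.
$$
By Lemma 2(2), the last count exceeds $N\bar\Phi(y+2)/2$ with probability tending to one as $N\to\infty$.

Now apply Lemma 3 with $x=\log N$. On $A_N$, outside an event whose probability vanishes as $N\to\infty$, we obtain $V_\infty\ge MK_\infty/3>0$. This gives $\lim_n\mathrm{FDP}(n)\ge M/(M+3)$.

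Off $A_N$ there are infinitely many rejections, of which at most $N$ are true, so $\mathrm{FDP}(n)\to1$. Fatou's lemma now yields
$$
\liminf_{n\to\infty}\mathrm{FDR}(n)\ge(1-o(1))\frac{M}{M+3}\qquad\text{as }N\to\infty.
$$
Taking $M$ large, and then $N$ large, completes the proof. ∎

### C Proof of Theorem 3

**Part 1.** Put $x=\sqrt{2\log n}$ and $\psi(u)=\bar\Phi(z(u)-h)$. We have $z(\alpha_t)\ge0$, since $\alpha_t\le1/2$. On $\{X_t\le x\}$, it follows that $(z(\alpha_t)-\tilde r_tX_t)/\sigma_t\ge z(\alpha_t)-h$.

A false rejection at stage $t$ requires $\xi_t\ge z(\alpha_t)$. Using Lemma 1 on $\{X_t\le x\}$, and $g\le1$ on its complement, we obtain
$$
\mathrm{FDR}(n)\le\mathbb E\Big[g\sum_{t\le n}\psi(\alpha_t)\Big]+n\bar\Phi(x).
$$
The last term is at most $n\phi(x)/x=(4\pi\log n)^{-1/2}$.

The derivative $\psi'(u)=e^{hz(u)-h^2/2}$ is nonincreasing and $\psi(0)=0$, so $\psi$ is subadditive. Applying this to the terms of Eq (1) gives
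$$
\sum_{t\le n}\psi(\alpha_t)\le\Psi(w_0)+\Psi(\alpha-w_0)+(R_n-1)_+\Psi(\alpha).
$$
Subadditivity also gives $\Psi(\alpha)\le\Psi(w_0)+\Psi(\alpha-w_0)$. The right-hand side is thus at most $(1\vee R_n)\{\Psi(w_0)+\Psi(\alpha-w_0)\}$, which proves (2).

For $0<u\le1/2$, the hazard bound gives
$$
u\le\psi(u)\le u\exp\big\{h\big(1+\sqrt{2\log(1/u)}\big)\big\}.
$$
If $r\sqrt{\log n}\to0$, then $h\to0$. Under the summability assumption, dominated convergence gives $\Psi(w)\to w$ for each $w\in[0,\alpha]$.

**Part 2.** We allow margins $0\le\eta_t\le\eta=o(\rho^L\sqrt{\log n})$, so that the argument also proves Theorem 5(2). Write $\varepsilon=n^{-\beta}$ and $\mu=\sqrt{2\theta\log n}$. The assumption on the lag implies $L=O(\log\log n)$. Condition (3) implies $0<\beta<1$ and $0<\theta<b$.

Choose $p\in(0,1]$ and $\kappa>0$ such that
$$
\sum_k\gamma_k^p<\infty\qquad\text{and}\qquad p(\sqrt\theta+\kappa)^2<\beta.
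$$
This is possible by (3): take $p=1$ if $b=1$, and $p$ slightly above $1/b$ otherwise. Define lucky rejections using $y=\kappa\sqrt{2\log n}$.

*Step 1: there are many rejections.* For $t\le n$ we have $\alpha_t\ge w_0\gamma_n$. A non-null is therefore rejected whenever its noise is at least
$$
y'=z(w_0\gamma_n)+\eta-\mu=(\sqrt b-\sqrt\theta+o(1))\sqrt{2\log n}.
$$
There are $(1+o_P(1))n\varepsilon$ non-nulls, and by (3),
$$
n\varepsilon\bar\Phi(y')=n^{1-\beta-(\sqrt b-\sqrt\theta)^2+o(1)}\to\infty.
$$
Lemma 2(2), applied conditionally on the means, shows that $R_n\to\infty$ in probability.

*Step 2: few true rejections are not lucky.* Let $J_n$ be their number. Such a rejection has $z(\alpha_t)\le Z_t<\mu+y$. It therefore has $\alpha_t>u$, where
$$
u=\bar\Phi(\mu+y)=n^{-(\sqrt\theta+\kappa)^2+o(1)}.
$$
By Eq (1) and the subadditivity of $s\mapsto s^p$,
$$
\#\{t\le n:\alpha_t>u\}\le u^{-p}\sum_{t\le n}\alpha_t^p\le(R_n+1)\,u^{-p}\sum_k\gamma_k^p.
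$$
Given $\mathcal H_{t-1}$, the indicator $\mathbf 1(\mu_t>0,\alpha_t>u)$ has mean $\varepsilon\mathbf 1(\alpha_t>u)$. Our choice of $p$ and $\kappa$ gives $\varepsilon u^{-p}\to0$. Lemma 2(1) and Step 1 then yield
$$
J_n\le o(1)(R_n+1)+O_P(1)=o_P(R_n).
$$

*Step 3: lucky rejections produce false ones.* Fix $M$, and continue the process past stage $n$ with the same distribution of means and zero margins. Apply Lemma 3 with $\epsilon'=(L+M)\varepsilon\to0$. Here $\Delta\to\infty$, because $\rho^Ly\to\infty$ and $\eta=o(\rho^Ly)$. Thus $f\to0$, and $K_n\le V_n/M+o_P(R_n)$. Combining the three steps,
$$
R_n=V_n+K_n+J_n\le(1+1/M)V_n+o_P(R_n).
$$
Since $M$ is arbitrary, $\mathrm{FDP}(n)\to1$ in probability. ∎

### D Proof of Theorem 4

**Part 1.** We change measure to one under which the statistic is independent of its threshold. This device is familiar from adaptive data analysis (Rogers et al., 2016; Esposito et al., 2021).

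Let $Y$ be a standard normal independent of everything else, and put
$$
\ell_t=\frac{\phi((Y-\tilde r_tX_t)/\sigma_t)}{\sigma_t\phi(Y)},\qquad \bar g_t=\mathbb E[g\mid\mathcal G_t]\in[0,1].
$$
For a null $t$, Lemma 1 and Hölder's inequality give
$$
\mathbb E[g\mathbf 1(P_t\le\alpha_t)]\le\mathbb E[\bar g_t\mathbf 1(Y\ge z(\alpha_t))\,\ell_t]\le(\mathbb E[g\alpha_t])^{1-r}\,(\mathbb E\ell_t^{1/r})^r.\tag{7}
$$
In the last step we used $\bar g_t^{1/(1-r)}\le\bar g_t$ and the $\mathcal G_t$-measurability of $\alpha_t$.

For $q\ge1$ with $(q-1)\tilde r_t<1$, Gaussian integration in the coordinates $(Y\pm X_t)/\sqrt2$ gives
$$
\mathbb E\ell_t^q=(1-\tilde r_t^2)^{-(q-1)/2}\{1-(q-1)^2\tilde r_t^2\}^{-1/2}.
$$
This is nondecreasing in $\tilde r_t$. Take $q=1/r$, and use $-\log(1-r^2)\le r^2/(1-r^2)$ and $r\le1/2$, to obtain
$$
\mathbb E\ell_t^{1/r}\le\frac{e^{r/(2+2r)}}{\sqrt{r(2-r)}}\le\frac{e^{1/6}}{\sqrt{3r/2}}\le\frac1{\sqrt r}.
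$$
By concavity and the constraint on $\widehat{\mathrm{FDP}}_0(n)$,
$$
\sum_{t\le n}(\mathbb E[g\alpha_t])^{1-r}\le n^r\Big(\mathbb E\Big[g\sum_{t\le n}\alpha_t\Big]\Big)^{1-r}\le n^r\alpha^{1-r}.
$$
Summing (7) over the nulls proves (4).

**Part 2.** Write $L=L_n$ and $r=\rho^L$. If $c<\infty$, the bound (4) tends to $\alpha e^c$. The FDR is always at most one, so it remains to construct a matching rule. Since $c>0$, we have $L=O(\log\log n)$. Put
$$
m=\Big\lfloor \frac n{2L}\Big\rfloor,\quad K=\log n,\quad a=\sqrt{K/m},\quad x=z(a),\quad d=\frac{\alpha}{n^2},\quad\alpha'=\alpha-nd.
$$
Then $x^2\sim\log n$. We take $n$ large enough that $d<a\le\alpha'$.

*The rule.* For $k\le m$, call stage $(2k-1)L$ a *probe* and stage $2kL$ its *follow-up*. Let
$$
F_k=\mathbf 1(P_{(2k-1)L}\le d),\qquad N_k=F_1+\dots+F_k,
$$
with $N_0=R_0=0$. Set
$$
\alpha_{(2k-1)L}=d\,\mathbf 1\big\{R_{(2k-2)L}<a(N_{k-1}+1)/\alpha'\big\},\qquad\alpha_{2kL}=aF_k,
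$$
and set all other thresholds to zero. This rule has lag $L$.

We claim that
$$
R_{(2k-1)L}=\max\big\{R_{(2k-2)L},\lceil aN_k/\alpha'\rceil\big\},\qquad R_{2kL}=R_{(2k-1)L}+F_k\mathbf 1(P_{2kL}\le a).\tag{8}
$$
The second identity is immediate. For the first, assume inductively that $R_{(2k-2)L}\ge aN_{k-1}/\alpha'$. The probe is then rejected exactly when $R_{(2k-2)L}<aN_k/\alpha'$. In that case the new count is $\lceil aN_k/\alpha'\rceil$, because $a/\alpha'\le1$.

Both updates in (8) preserve monotonicity in the p-values, so Condition 1 holds. By (8), the thresholds up to any stage $t$ sum to at most $nd+\alpha'R_t\le\alpha(1\vee R_t)$. The rule therefore belongs to $\mathcal M_L$.

*The means.* Give each probe the mean $z(d)-x>0$, and give all other stages mean zero. Then $F_k=\mathbf 1(\xi_{(2k-1)L}\ge x)$. The number of false rejections up to stage $2kL$ is
$$
U_k=\sum_{j\le k}\mathbf 1(\xi_{(2j-1)L}\ge x,\ \xi_{2jL}\ge x).
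$$
By (8), the total number of true rejections is
$$
S=\max_{k\le m}\big(\lceil aN_k/\alpha'\rceil-U_{k-1}\big)_+.\tag{9}
$$

*The limit.* We have $\mathbb E[aN_k]=Kk/m$ and $\mathbb EU_k=v_nKk/m$, where
$$
v_n=\frac{\mathbb P(\xi_{2L}\ge x\mid\xi_L\ge x)}{\bar\Phi(x)}\ge\frac{\bar\Phi\big(x\sqrt{(1-r)/(1+r)}\big)}{\bar\Phi(x)}\ge\exp\Big(\frac{rx^2}{1+r}\Big).
$$
The last inequality holds because $\bar\Phi/\phi$ is decreasing. Hence $\liminf v_n\ge v$, where $v=\min\{e^c,1/\alpha\}$.

Since $K\to\infty$, Lemma 2(2) and Chebyshev's inequality give, for each $s\in[0,1]$,
$$
aN_{\lfloor sm\rfloor}/K\to s\qquad\text{and}\qquad U_{\lfloor sm\rfloor}/(v_nK)\to s
$$
in probability. Both processes are nondecreasing and the limit is continuous, so the convergence is uniform in $s$.

It follows that $U_m\ge vK-o_P(K)$ and, by (9), that $S\le(1/\alpha-v)K+o_P(K)$. Thus
$$
\mathrm{FDP}(n)=\frac{U_m}{U_m+S}\ge\alpha v-o_P(1).
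$$
Taking expectations gives $\liminf\mathrm{FDR}(n)\ge\alpha v=\min\{1,\alpha e^c\}$. ∎

### E Proof of Theorem 5

Part 2 was proved in Section C. For Part 1, let $E_t=\{X_t\le z(\delta_t)\}$. This event belongs to $\mathcal G_t$ and has probability $1-\delta_t$. On $E_t$ we have $\tilde r_tX_t\le\eta_t$, because $z(\delta_t)\ge0$.

Let $t$ be null, and let $u\le1/2$ be $\mathcal G_t$-measurable. The event $P'_t\le u$ implies $\xi_t\ge z(u)+\eta_t$. So on $E_t$, Lemma 1 gives
$$
\mathbb E[g\mathbf 1(P_t'\le u)\mid\mathcal G_t]\le\bar\Phi(z(u)/\sigma_t)\,\mathbb E[g\mid\mathcal G_t]\le u\,\mathbb E[g\mid\mathcal G_t].
$$
Taking $u=\lambda_t$ and subtracting from $\mathbb E[g\mid\mathcal G_t]$ gives
$$
\mathbb E[g\mathbf 1(P'_t>\lambda_t)\mid\mathcal G_t]\ge(1-\lambda_t)\,\mathbb E[g\mid\mathcal G_t].
$$
Combining this with the case $u=\alpha_t$, we find that on $E_t$,
$$
\mathbb E[g\mathbf 1(P_t'\le\alpha_t)\mid\mathcal G_t]\le\alpha_t\,\mathbb E[g\mid\mathcal G_t]\le\mathbb E\Big[g\,\frac{\alpha_t\mathbf 1(P'_t>\lambda_t)}{1-\lambda_t}\,\Big|\,\mathcal G_t\Big].
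$$
Off $E_t$, the left-hand side is at most one. Taking expectations and summing over the nulls,
$$
\mathrm{FDR}(n)\le\mathbb E\big[\widehat{\mathrm{FDP}}_\lambda(n)\big]+\sum_{t\le n}\delta_t\le(\alpha-\delta)+\delta=\alpha.
$$
Setting $\lambda_t=0$ gives the result for $\widehat{\mathrm{FDP}}_0$. ∎
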